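# Spectrum Estimation from Heavy-Tailed Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong and Valiant showed that the eigenvalues of a $d\times d$ covariance matrix can be estimated in polynomial time from fewer than $d$ samples, provided each sample is a linear image of i.i.d. variables with a finite fourth moment. We remove both the fourth moment and the independence of the coordinates. Assume only that the eigenvalues are at most $1$ and that every one-dimensional marginal has $p$th absolute moment at most $\beta$, for some $2<p\le4$. From $n$ samples, a polynomial-time algorithm recovers the spectrum with average error per eigenvalue of order
$$\min\left\{1,\ \frac{\log\big(1+\beta^{2/p}(d/n)^{1-2/p}\big)}{\log(1+d)}\right\}.$$
We prove a matching lower bound for all $n$, $d$ and $\beta\ge3$. In particular, when $n\le d$, any distribution with $2+\epsilon$ bounded marginal moments is as easy as a Gaussian, up to a constant factor in the error.

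## 1 Introduction

The eigenvalues of a covariance matrix record how many directions of a distribution matter, and by how much. When the sample size $n$ is no larger than the dimension $d$, the sample eigenvalues misrepresent them. Kong and Valiant [10] proved that the population eigenvalues can still be recovered, consistently as soon as $n=d^{1-o(1)}$.

Their theorem requires a sample to be built from independent coordinates with four moments. Many distributions fail this. Mixtures and elliptical laws generally have no such representation, and a multivariate $t$ distribution with three degrees of freedom has no fourth moment either. The covariance, however, is defined as soon as two moments exist. This paper answers the following question: *how accurately can the spectrum be recovered if we know only that the marginals have slightly more than two moments?*

### 1.1 Setup and Definition

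Fix $2<p\le 4$, $\beta\ge1$ and $b>0$. Let $\mathcal D(p,\beta,b)$ be the class of mean-zero distributions of a vector $y\in\mathbb R^d$ such that
$$\Sigma=\mathbf E\,yy^T\preceq bI,\qquad \mathbf E|\langle y,v\rangle|^p\le\beta\, b^{p/2}\quad\text{for every unit vector }v.$$
We observe independent samples $y_1,\dots,y_n$ and know $p,\beta,b$. The goal is to estimate the eigenvalues $\lambda_1\le\dots\le\lambda_d$ of $\Sigma$ in $L_1$ distance. The answer depends on
$$s=\beta^{2/p}(d/n)^{1-2/p}.$$

In the model of [10], $y=S^Tx$, where $x$ has i.i.d. standardized entries with fourth moment $\beta$. This model lies in $\mathcal D(4,\max\{3,\beta\},b)$. If the entries have only a $p$th moment, Rosenthal's inequality places it in $\mathcal D(p,C\,\mathbf E|x_1|^p,b)$.

The *spectral distribution* of a symmetric matrix puts mass $1/d$ on each eigenvalue. The Wasserstein distance $W_1$ between two spectral distributions is $1/d$ times the $L_1$ distance between the sorted eigenvalues. We write $\overline{\mathrm{tr}}=\frac1d\mathrm{tr}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random matrix, $\|M\|_{L^q}=(\mathbf E\|M\|^q)^{1/q}$. The positive constants $C,c$ depend only on $p$ and may change from line to line. By convention $0^0=1$.

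### 1.2 Related Work

**Method of Moments.** The closest work is [10]. For every integer $k\ge1$, its main theorem bounds the expected error, divided by $bd$, by
$$C'(6k)^{3k+1}\beta^{k/2}\Big(\frac{d^{k/2-1}}{n^{k/2}}+\frac{1+d^{1/4-1/(2k)}}{\sqrt n}\Big)+\frac Ck+\frac1d .$$
At $n=d$, the best $k$ gives order $\log\log d/\log d$. We keep their plan of estimating moments and then solving a linear program, but change both steps.

**Inverting the Marchenko–Pastur Law.** El Karoui [7] and Ledoit and Wolf [11] obtain consistent estimators when $n\asymp d$. Deitmar [6] obtains polynomial rates for holomorphic spectral statistics, assuming independent coordinates with all moments.

These methods use only the sample eigenvalues, which do not suffice in our setting. Take $n=d$ and $y=\sqrt2Bg$, with $g$ standard Gaussian and $B$ a fair bit, so that $\Sigma=I$. The transposed data matrix is a Gaussian sample whose population eigenvalues are independently $0$ or $2$. It has the same singular values.

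**Heavy-Tailed Covariance Matrices.** Srivastava and Vershynin [13] and Tikhomirov [15] study the estimation of $\Sigma$ itself under $2+\epsilon$ moments, which requires $n\gtrsim d$. We use Tikhomirov's theorem at the single sample size $2d$. To reach other sample sizes without a logarithmic loss, we treat a trace moment as a polynomial in a sampling parameter. That device goes back to Bourgain and Tzafriri [2]; see also [16, 4].

**Other Works on Spectrum Reconstruction.** Thépaut and Verzelen [14] find a logarithmic gain over plug-in estimation for the singular values of a matrix in Gaussian noise. For quantum states, matching bounds are due to Bakshi, Singh and Tan [1] and Wang [17]. As in [1, 12], we control whole test polynomials rather than single monomials. As in [1], we keep the spectrum in the interior of the approximation interval.

Combining plug-in estimates from several sample sizes is the generalized jackknife [8]. Koltchinskii [9] applied it to Gaussian trace functionals. None of these works gives our rate for distributions without a fourth moment.

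### 1.3 Summary of Approach and Results

The usual treatment of heavy tails is to discard long samples. Here that is too crude. For $n\ge d$, the natural cutoff leaves a bias of order $s$, while the target is $s/\log d$. A higher cutoff increases the noise, which the recovery step amplifies exponentially.

We instead give a sample the weight $\zeta^{\,l}$, where $l$ grows logarithmically with its length. For small $\zeta$ the weighted samples are bounded. Their second moment matrix is analytic in $\zeta$ and equals $\Sigma$ at $\zeta=1$. We therefore estimate its spectral moments for small $\zeta$ and extrapolate to $\zeta=1$. A second extrapolation, to infinite sample size, removes the high-dimensional bias.

Let $\mathcal P_k$ be the set of real polynomials $P(x)=\sum_{r=1}^kP_rx^r$ with $|P'|\le1$ on $[-2,2]$.

**Theorem 1 (Efficient Moment Estimation).** *There are $c_0,d_0>0$, depending only on $p$, with the following property. Let $d\ge d_0$ and $1\le k\le c_0\log d/\log(1+s)$. For every distribution in $\mathcal D(p,\beta,1)$, Algorithm 1 runs in time $\mathrm{poly}(n,d)$ and returns $\hat\alpha_1,\dots,\hat\alpha_k$ with*
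$$\mathbf E\sup_{P\in\mathcal P_k}\Big|\sum_{r=1}^kP_r\hat\alpha_r-\overline{\mathrm{tr}}\,P(\Sigma)\Big|\le C\,d^{-c_0}\log(1+s).$$

**Theorem 2 (Main Theorem).** *There is an algorithm running in time $\mathrm{poly}(n,d)$ such that, for all $n,d\ge1$ and every distribution in $\mathcal D(p,\beta,b)$,*
$$\mathbf E\sum_{i=1}^d|\hat\lambda_i-\lambda_i|\le C\,bd\,\min\Big\{1,\frac{\log(1+s)}{\log(1+d)}\Big\}.$$

For fixed $p,\beta$ and $n\ge d$, the error per eigenvalue is $O\big(b(d/n)^{1-2/p}/\log(1+d)\big)$. At $n=d$ this is smaller than the bound of [10] by a factor $\log\log d$, under much weaker hypotheses. The rate cannot be improved.

**Theorem 3 (Lower Bound).** *There is an absolute constant $c>0$ such that, for all $n,d\ge1$, $\beta\ge3$ and every estimator, some distribution in $\mathcal D(p,\beta,b)$ has*
$$\mathbf E\sum_{i=1}^d|\hat\lambda_i-\lambda_i|\ge c\,bd\,\min\Big\{1,\frac{\log(1+s)}{\log(1+d)}\Big\}.$$

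The two theorems immediately give the following.

**Corollary 1 (Consistent Sublinear Sample-Size Estimation).** *Fix $2<p\le4$, $\beta\ge3$ and $b$, and let $d\to\infty$. The spectral distribution can be estimated consistently in $W_1$, uniformly over $\mathcal D(p,\beta,b)$, if and only if $n\ge d^{1-o(1)}$.*

The condition $p>2$ is necessary. At $p=2$ the class would contain distributions with covariance $bI$ that vanish with probability arbitrarily close to one.

Theorem 2 follows from Theorem 1 and a variant of Proposition 1 of [10].

**Proposition 1.** *For probability distributions $\mu,\mu'$ on $[0,1]$ and $k\ge1$,*
$$W_1(\mu,\mu')\le\frac Ck+2\sup_{P\in\mathcal P_k}\Big|\int P\,d(\mu-\mu')\Big|.$$

The constants have not been optimized, and we make no claim about practical performance.

### 1.4 Organization of Paper

Section 2 proves Theorem 1, deferring two random matrix estimates to Appendices A and B. Section 3 proves Theorem 2. Section 4 proves Proposition 1 and Theorem 3. By rescaling, we take $b=1$ from now on.

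## 2 Estimating the Spectral Moments

Define a cutoff $\rho$ for the squared length of a sample, and a noise level $\sigma$, by
$$n_*=\max\{1,n/d\},\qquad \rho=\beta^{2/p}d\,n_*^{2/p},\qquad \sigma=\rho/n.$$
If $n\ge d$, then $\sigma=s$. If $n<d$, then $1\le s\le\sigma=\beta^{2/p}d/n\le s^{p/(p-2)}$. In both cases
$$\max\{s,d/n\}\le\sigma,\qquad \log(1+\sigma)\le C\log(1+s).\tag{1}$$
Minkowski's inequality gives $\mathbf E|y|^p\le\beta d^{p/2}$, so $\Pr(|y|^2>t\rho)\le t^{-p/2}/n_*$. Hölder's inequality in each direction then gives
$$\big\|\mathbf E\,yy^T\mathbf 1\{|y|^2>t\rho\}\big\|\le\beta^{2/p}\big(t^{-p/2}/n_*\big)^{1-2/p}\le\sigma\,t^{1-p/2}.\tag{2}$$

**Definition 1.** Let $\Lambda=8^{2/(p-2)}$. The *level* $l(y)$ is the least integer $l\ge0$ with $|y|^2\le\Lambda^l\rho$. Set
$$\Sigma(\zeta)=\mathbf E\,\zeta^{l(y)}yy^T,\qquad \hat\Sigma_m(\zeta)=\frac1m\sum_{i=1}^m\zeta^{l(y_i)}y_iy_i^T.$$

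By (2), for $l\ge1$ the coefficient of $\zeta^l$ in $\Sigma(\zeta)$ has norm at most $\sigma8^{1-l}$. Thus $\Sigma(\zeta)$ is analytic for $|\zeta|<8$, and
$$\Sigma(1)=\Sigma,\qquad\|\Sigma(\zeta)-\Sigma(0)\|\le8\sigma\quad\text{for }|\zeta|\le4.\tag{3}$$

**Definition 2.** A random vector $w$ is *tame* if $|w|^2\le\rho$ almost surely, $\mathbf E\,ww^T\preceq I$, and $\mathbf E|\langle w,v\rangle|^p\le\beta$ for all unit $v$. It need not have mean zero.

For $0\le\zeta\le1/\Lambda$, the vector $\zeta^{l(y)/2}y$ is tame. Every tame vector satisfies
$$\mathbf E\langle w,v\rangle^4\le\beta\rho^{2-p/2}\le n\sigma^2d^{1-p/2}\qquad(|v|=1).\tag{4}$$

> **Algorithm 1 [Estimating the first $k$ moments]**
>
> Put $\Gamma=16e^2\Lambda$, $\epsilon=(p-2)/24$ and $J=\lfloor\epsilon\log d/\log(2\Gamma)\rfloor$. For $0\le i,j\le J$, set
> $$m_j=n-j\Big\lfloor\frac n{2J}\Big\rfloor,\quad a_j=\prod_{j'\ne j}\frac{m_j}{m_j-m_{j'}},\qquad \zeta_i=\frac i{J\Lambda},\quad a'_i=\prod_{i'\ne i}\frac{1-\zeta_{i'}}{\zeta_i-\zeta_{i'}}.$$
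> **Output:** $\displaystyle\hat\alpha_r=\sum_{i,j=0}^Ja'_i\,a_j\,\overline{\mathrm{tr}}\big(\hat\Sigma_{m_j}(\zeta_i)^r\big)$ for $r=1,\dots,k$.

We take $c_0\le1/2$ small and $d_0$ large. The hypothesis of Theorem 1 and (1) then give $n\ge\sqrt d\ge2J\ge2$. Hence the $m_j$ lie in $[n/2,n]$, with spacing at least $n/(4J)$.

The coefficients are Lagrange weights. Every polynomial $Q$ of degree at most $J$ satisfies
$$\sum_ja_jQ(1/m_j)=Q(0),\qquad\sum_ia'_iQ(\zeta_i)=Q(1).$$
Since $\sum_j\frac1{j!(J-j)!}=2^J/J!\le(2e/J)^J$, we have
$$\sum_j|a_j|\le(8e)^J,\qquad\sum_i|a'_i|\le(2e\Lambda)^J,\qquad\sum_{i,j}|a'_ia_j|\le\Gamma^J.\tag{5}$$

### 2.1 Proof of Theorem 1

In the next two propositions, $d\ge3$, $n/2\le m\le n$, and $w_1,\dots,w_m$ are independent copies of a tame vector $w$. Write
$$M=\frac1m\sum_{i=1}^mw_iw_i^T,\qquad A=\mathbf E\,ww^T,\qquad D=\|M-A\|.$$

**Proposition 2.** *For every $q\ge1$, $\ \|D\|_{L^q}\le C\sigma(1+q/\log d)$.*

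**Proposition 3.** *Let $\nu,\nu'$ be the spectral distributions of two independent copies of $M$. Then $\mathbf E\,W_1(\nu,\nu')\le C\sigma d^{-2\epsilon}$.*

They are proved in Appendices A and B. We also need two lemmas about the growth of polynomials.

**Lemma 1.** *Let $P\in\mathcal P_k$. Then $|P'(z)|\le(1+C\operatorname{dist}(z,[0,1]))^k$ for all $z\in\mathbb C$. If $0\preceq A\preceq I$ and $E$ is any complex matrix, then*
$$|\overline{\mathrm{tr}}\,P(A+E)-\overline{\mathrm{tr}}\,P(A)|\le C\|E\|(1+C\|E\|)^k.$$

*Proof.* Bernstein's growth inequality gives $|P'(z)|\le\phi(z/2)^k$, where $\phi(u)=\max_\pm|u\pm\sqrt{u^2-1}|$. The function $\phi$ equals $1$ on $[0,1/2]$, is Lipschitz near that interval, and is at most $2|u|+1$ everywhere. This proves the first claim.

The difference of traces equals $\int_0^1\overline{\mathrm{tr}}\big(P'(A+tE)E\big)dt$. The numerical range of $A+tE$ lies within distance $\|E\|$ of $[0,1]$. By the Crouzeix–Palencia theorem [5], the norm of a polynomial of a matrix is at most $1+\sqrt2$ times its maximum modulus on the numerical range. The second claim follows. ∎

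**Lemma 2.** *For each $a\ge1$ there are $c_a,C_a>0$, depending only on $a$ and $p$, such that $k\log(1+\sigma)\le c_a\log d$ implies*
$$\mathbf E\big[D(1+aD)^{2k}\big]\le C_a\,\sigma(1+\sigma)^{C_ak}.$$

*Proof.* By Cauchy–Schwarz and Proposition 2, it suffices to bound
$$\mathbf E(1+aD)^{4k}=\sum_{q=0}^{4k}\binom{4k}qa^q\,\mathbf ED^q.$$
The terms with $q\le\log d$ sum to at most $(1+Ca\sigma)^{4k}\le(1+\sigma)^{4Cak}$.

Terms with $q>\log d$ occur only if $4k>\log d$. For small $c_a$ this forces $\sigma\le1$, and hence $k\sigma\le2c_a\log d$. Each such term is then at most $(4ek/q)^q(Ca\sigma q/\log d)^q\le2^{-q}$, again for small $c_a$. ∎

*Proof of Theorem 1.* Write $K$ for any quantity of the form $C\sigma(1+\sigma)^{Ck}$. We apply Lemma 2 only with values of $a$ that depend on $p$ alone. By (1), its hypothesis holds if $c_0$ is small. There are three errors to bound.

*Fluctuation.* Let $M=\hat\Sigma_{m_j}(\zeta_i)$, and let $M'$ be an independent copy. Let $\bar D$ be the larger of their distances from $A=\Sigma(\zeta_i)$. Let $\delta$ be the $W_1$ distance between their spectral distributions.

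By Weyl's inequality, $\delta\le2\bar D$ and both spectra lie in $[0,1+\bar D]$. Jensen's inequality, Lemma 1 and Cauchy–Schwarz give
$$\mathbf E\sup_{P\in\mathcal P_k}\big|\overline{\mathrm{tr}}\,P(M)-\mathbf E\,\overline{\mathrm{tr}}\,P(M)\big|\le\mathbf E\big[\delta(1+C\bar D)^k\big]\le(\mathbf E\delta)^{1/2}\Big(\mathbf E\big[2\bar D(1+C\bar D)^{2k}\big]\Big)^{1/2}.$$
By Proposition 3 and Lemma 2, this is at most $Kd^{-\epsilon}$. By (5), the total contribution over $i,j$ is at most $K\Gamma^Jd^{-\epsilon}\le K2^{-J}$.

*Bias from the sample size.* Fix $P\in\mathcal P_k$ and $i$. Put $A=\Sigma(\zeta_i)$ and $\Delta_m=\hat\Sigma_m(\zeta_i)-A$, and expand
$$\overline{\mathrm{tr}}\,P(A+t\Delta_m)=\overline{\mathrm{tr}}\,P(A)+\sum_{r\ge1}h_r(\Delta_m)\,t^r.$$
Here $h_r$ is a homogeneous polynomial of degree $r$ that does not depend on $m$.

The entries of $\Delta_m$ have mean zero, and their joint cumulants of order $u\ge2$ are fixed multiples of $m^{1-u}$. By the moment–cumulant formula, $\mathbf Eh_r(\Delta_m)$ is a polynomial in $1/m$ of degree at most $r$ with no constant term. Therefore
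$$\sum_ja_j\,\mathbf Eh_r(\Delta_{m_j})=0\qquad(1\le r\le J).$$

For the remaining terms, apply Cauchy's estimate on the circle $|t|=2\Gamma$, together with Lemma 1:
$$\sum_{r>J}|h_r(\Delta_m)|\le C(2\Gamma)^{-J}\|\Delta_m\|\,(1+C\Gamma\|\Delta_m\|)^k.$$
By Lemma 2, its expectation is at most $K(2\Gamma)^{-J}$. Using (5),
$$\Big|\sum_{i,j}a'_ia_j\,\mathbf E\,\overline{\mathrm{tr}}\,P(\hat\Sigma_{m_j}(\zeta_i))-\sum_ia'_i\,\overline{\mathrm{tr}}\,P(\Sigma(\zeta_i))\Big|\le K2^{-J}.$$

*Bias from the weights.* Let $g(\zeta)=\overline{\mathrm{tr}}\,P(\Sigma(\zeta))-\overline{\mathrm{tr}}\,P(\Sigma(0))$. By (3) and Lemma 1, $|g|\le K$ on $|\zeta|\le4$. Hermite's interpolation formula reads
$$g(1)-\sum_ia'_ig(\zeta_i)=\frac1{2\pi\mathrm i}\oint_{|z|=4}\frac{g(z)}{z-1}\prod_{i=0}^J\frac{1-\zeta_i}{z-\zeta_i}\,dz.$$
Each factor in the product has modulus at most $1/3$. Since $\sum_ia'_i=1$, we get
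$$\Big|\overline{\mathrm{tr}}\,P(\Sigma)-\sum_ia'_i\,\overline{\mathrm{tr}}\,P(\Sigma(\zeta_i))\Big|\le K3^{-J}.$$

Both bias bounds are uniform in $P$. The total error is thus at most $C\sigma(1+\sigma)^{C_1k}d^{-c_1}$, where $C_1$ and $c_1$ do not depend on $c_0$. Using $\sigma\le(1+\sigma)\log(1+\sigma)$ and (1), this is at most
$$C\log(1+s)\,d^{\,Cc_0-c_1}.$$
Taking $c_0$ small proves the bound.

Finally, (1) gives $k\le C(1+n/d)\log d$. The algorithm computes $k$ powers of each of $(J+1)^2$ matrices, so it runs in polynomial time. ∎

## 3 From Moments to Spectrum

The errors in the $\hat\alpha_r$ cancel when they are combined into a polynomial from $\mathcal P_k$. The linear program below measures the fit in a norm that preserves this cancellation.

> **Algorithm 2 [Moments to Spectrum]**
>
> Let $G$ be the set of multiples of $1/k^2$ in $[-2,2]$.
>
> 1. Over probability vectors $(\hat\mu_t)_{t\in G\cap[0,1]}$ and real vectors $(z_t)_{t\in G}$, minimize $\sum_t|z_t|$ subject to
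> $$\hat\alpha_r-\sum_t\hat\mu_tt^r=\sum_tz_t\,r\,t^{r-1}\qquad(r=1,\dots,k).$$
> 2. Output as $\hat\lambda_i$ the $(i-\frac12)/d$ quantile of $\hat\mu$, for $i=1,\dots,d$.

*Proof of Theorem 2.* Let $k=\lfloor c_0\log d/\log(1+s)\rfloor$, and let $\mu$ be the spectral distribution of $\Sigma$.

If $k=0$ or $d<d_0$, return the eigenvalues of $\hat\Sigma_n(0)$ clipped to $[0,1]$. The average error is at most $1$, which suffices when $k=0$ and $d\ge d_0$. When $d<d_0$, (2) and (4) give
$$\mathbf E\|\hat\Sigma_n(0)-\Sigma\|\le\sigma+\big(\mathbf E[\,|y|^4\mathbf 1\{|y|^2\le\rho\}]/n\big)^{1/2}\le(1+d)\sigma.$$
The average error is then at most $C\min\{1,\sigma\}$, which suffices by (1).

Otherwise, run Algorithms 1 and 2. Define the linear functional $\hat L(P)=\sum_rP_r\hat\alpha_r$, and regard measures as functionals too. Define $\tilde{\mathcal P}_k$ like $\mathcal P_k$, but require $|P'|\le1$ only on $G$.

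Markov's inequality for polynomials gives $\max|P''|\le\frac{k^2}2\max|P'|$ on $[-2,2]$. It follows that $\mathcal P_k\subseteq\tilde{\mathcal P}_k\subseteq2\mathcal P_k$. By linear programming duality, step 1 minimizes
$$\|\hat L-\hat\mu\|_*:=\sup_{P\in\tilde{\mathcal P}_k}\Big|\hat L(P)-\int P\,d\hat\mu\Big|.$$
Rounding $\mu$ to the grid moves it by at most $2/k^2$ in this norm. Hence $\|\hat\mu-\mu\|_*\le2\|\hat L-\mu\|_*+2/k^2$. Proposition 1 and Theorem 1 give
$$\mathbf E\,W_1(\hat\mu,\mu)\le\frac Ck+Cd^{-c_0}\log(1+s)\le C\,\frac{\log(1+s)}{\log(1+d)}.$$

Let $F^{-1}$ be the quantile function of $\hat\mu$. The $W_1$ distance from $\hat\mu$ to the uniform distribution on $x_1\le\dots\le x_d$ is
$$\sum_i\int_{(i-1)/d}^{i/d}|F^{-1}(u)-x_i|\,du.$$
The choice $x_i=\hat\lambda_i$ minimizes every term. Since $x=\lambda$ is a competitor, the triangle inequality gives $\frac1d\sum_i|\hat\lambda_i-\lambda_i|\le2W_1(\hat\mu,\mu)$.

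The program has $O(k^2)$ variables. Polynomials in $\mathcal P_k$ have coefficients at most $C^k$ by Lemma 1, so $O(k)$ bits of each $\hat\alpha_r$ after the binary point suffice. The running time is polynomial. ∎

## 4 Moments and Wasserstein Distance

### 4.1 Proof of Proposition 1

Let $f$ be $1$-Lipschitz on $\mathbb R$. Convolve $\theta\mapsto f(4\cos\theta)$ with Jackson's kernel. This kernel is an even, nonnegative trigonometric polynomial of degree at most $k$, with mass $1$ and first absolute moment $O(1/k)$.

The result has the form $Q(4\cos\theta)$, where $\deg Q\le k$ and $|Q-f|\le C/k$ on $[-4,4]$. Convolution preserves the Lipschitz constant $4$, so $|Q'(4\cos\theta)|\le1/|\sin\theta|$. In particular $|Q'|\le2$ on $[-2,2]$, and $(Q-Q(0))/2\in\mathcal P_k$. The Kantorovich–Rubinstein formula finishes the proof. ∎

### 4.2 Proof of Theorem 3: Minimax Lower Bound

We first treat Gaussian samples and then hide them among zero vectors. The Gaussian step uses the standard method of moment-matching priors (compare [14]) and the usual second-moment calculation for a spiked covariance (see, e.g., [3]). Constants in this subsection are absolute.

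**Lemma 3.** *Let $\gamma\ge1$ and $0\le N\le4d/\gamma$. For every possibly randomized estimator based on $N$ samples from $\mathcal N(0,\Sigma)$, some $\Sigma\preceq I$ has*
$$\mathbf E\,\frac1d\sum_i|\hat\lambda_i-\lambda_i|\ge c\min\Big\{1,\frac{\log(1+\gamma)}{\log(1+d)}\Big\}.$$

*Proof.* If $d$ is bounded, then so is $N$. The sample laws for $\Sigma=I$ and $\Sigma=I/2$ then have total variation distance bounded away from $1$, which proves the claim.

Now let $d$ be large. Put $\gamma_*=\min\{\gamma,\sqrt d\}$ and $k=\lceil4\log d/\log(8\gamma_*)\rceil$, so that $k\le2\log d+1\le\sqrt d$. By Proposition 2 of [10], rescaled, there are distributions $\Pi_0,\Pi_1$ on $[-\frac1{10},\frac1{10}]$ whose first $k$ moments agree and with $W_1(\Pi_0,\Pi_1)\ge c/k$.

Let $\ell=\lfloor d/2\rfloor$. Under prior $i\in\{0,1\}$, take
$$\Sigma=\tfrac12\,O^T\operatorname{diag}(1+\theta_1,\dots,1+\theta_\ell,1,\dots,1)\,O,$$
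where $O$ is Haar orthogonal and the $\theta_j$ are i.i.d. from $\Pi_i$. The two mean spectral distributions are $c/k$ apart in $W_1$. Under each prior, the spectral distribution has expected distance $O(d^{-1/2})$ from its mean. By Le Cam's method, it suffices to show that the two laws of the data are within $1/d$ in total variation.

Change the law of the $\theta_j$ from $\Pi_0$ to $\Pi_1$ one index at a time. In the data matrix before rotation by $O$, consider the column being changed together with the last $d-\ell$ columns. They form a block with $d'=d-\ell+1\ge d/2$ columns.

Since $O$ is Haar, we may rotate this block by an independent Haar matrix without changing the law of the data. Up to scaling, its rows are then i.i.d. $\mathcal N(0,I+\theta uu^T)$, given $\theta$ and a uniform unit vector $u\in\mathbb R^{d'}$. The rest of the construction is independent of the block and is unchanged in this step. So it suffices to compare the two laws of the block.

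Let $L_\theta$ be the density of the block given $\theta$, relative to the standard Gaussian law. Gaussian integration gives
$$\langle L_\theta,L_{\theta'}\rangle_{L^2}=\mathbf E_{u,u'}\big(1-\theta\theta'\langle u,u'\rangle^2\big)^{-N/2}=\sum_{j\ge0}\kappa_j(\theta\theta')^j.$$
With $(x)_j$ denoting the rising factorial,
$$\kappa_j=\frac{(N/2)_j(1/2)_j}{j!\,(d'/2)_j}\le\prod_{i=0}^{j-1}\frac{N+2i}{d'+2i}.$$
Every factor is at most $8$, and each of the first $k$ is at most $12/\gamma_*$. Because the first $k$ moments agree,
$$\Big\|\int L_\theta\,d(\Pi_0-\Pi_1)\Big\|_{L^2}^2\le4\sum_{j>k}(12/\gamma_*)^k\,8^{j-k}\,100^{-j}\le(8\gamma_*)^{-k}\le d^{-4}.$$
Each step therefore costs at most $d^{-2}$ in total variation, and there are at most $d$ steps. ∎

*Proof of Theorem 3.* Let $s'=(\beta/3)^{2/p}(d/n)^{1-2/p}$, which lies in $[s/3,s]$. Set
$$(v,\eta,\gamma)=\begin{cases}(s',\ d/n,\ 1)&\text{if }s'\le1,\\ (1,\ (\beta/3)^{-2/(p-2)},\ s')&\text{if }s'>1.\end{cases}$$
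In both cases $\eta\le1$, $n\eta\le d/\gamma$ and $3\eta(v/\eta)^{p/2}=\beta$.

For $\Sigma'\preceq I$, let $y=B\sqrt{v/\eta}\,g$, where $B\sim\mathrm{Bernoulli}(\eta)$ and $g\sim\mathcal N(0,\Sigma')$ are independent. Its covariance is $v\Sigma'$. Its law lies in $\mathcal D(p,\beta,1)$, since a standard normal variable has $p$th absolute moment at most $3$.

By Markov's inequality, the event $\sum_{i\le n}B_i\le4d/\gamma$ has probability at least $3/4$. Conditionally on this event, the data can be simulated from $\lfloor4d/\gamma\rfloor$ samples of $g$. By Lemma 3, the worst-case average error is at least
$$c\,v\min\Big\{1,\frac{\log(1+\gamma)}{\log(1+d)}\Big\}\ge c'\min\Big\{1,\frac{\log(1+s)}{\log(1+d)}\Big\}.\qquad∎$$

# Supplementary Material

## A Proof of Proposition 2

**Fact 1 (Tikhomirov [15, Theorem 1]).** *Let $p>2$. Let $X\in\mathbb R^d$ have mean zero, identity covariance and $\sup_{|v|=1}\mathbf E|\langle X,v\rangle|^p\le B$. For $N\ge2d$ independent copies, with probability at least $1-1/d$,*
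$$\Big\|\frac1N\sum_iX_iX_i^T-I\Big\|\le C_{p,B}\Big[\frac{\max_i|X_i|^2}N+\Big(\frac dN\Big)^{1-\frac2p}\log^4\frac Nd+\Big(\frac dN\Big)^{1-\frac2{\min\{p,4\}}}\Big].$$

The factor $\log^4(N/d)$ would spoil our rate, so we use this only for $N=2d$. The next lemma is the classical stopping-time argument of Hoffmann-Jørgensen.

**Lemma 4.** *Let $S_1,\dots,S_N$ be the partial sums of i.i.d. random matrices of norm at most $R$, and let $S^*=\max_i\|S_i\|$. If $\Pr(S^*>t)\le1/d$, then $\|S^*\|_{L^q}\le(t+R)(1+q/\log d)$ for all $q\ge1$.*

*Proof.* Restart the sum whenever its norm exceeds $t$. Each completed stage has norm at most $t+R$, so $S^*>j(t+R)$ requires $j$ completed stages. By the strong Markov property, this has probability at most $d^{-j}$. Thus $S^*/(t+R)$ is stochastically dominated by $1+\xi/\log d$, with $\xi$ standard exponential. Finally, $\|\xi\|_{L^q}\le q$. ∎

**Lemma 5.** *Suppose $|x|^2\le d$ and $\sup_{|v|=1}\mathbf E|\langle x,v\rangle|^p\le1$. For any number $N$ of independent copies and any $q\ge1$,*
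$$\Big\|\sum_{i\le N}x_ix_i^T\Big\|_{L^q}\le C(N+d)(1+q/\log d).$$

*Proof.* Splitting into blocks reduces the claim to $N=2d$. Let $T=\mathbf E\,xx^T\preceq I$ and
$$X=\varepsilon x+(I-T)^{1/2}\xi,$$
where $\varepsilon$ and the coordinates of $\xi$ are independent random signs. Then $X$ has mean zero and identity covariance. Also $|X|^2\le4d$, and its marginals have $p$th absolute moment at most $81$.

By Fact 1, $\Pr\big(\|\sum_{i\le2d}X_iX_i^T\|>Cd\big)\le1/d$. The partial sums increase in the semidefinite order, so Lemma 4 gives the claimed bound for the $X_i$. Since $\mathbf E[XX^T\mid x]\succeq xx^T$, Jensen's inequality transfers it to the $x_i$. ∎

*Proof of Proposition 2.* Fix $q=\lceil\log d\rceil$. Steps 1 to 3 show that $\|D\|_{L^{2q}}\le C\sigma$, and Step 4 extends this to all moments.

*Step 1: symmetrization and Poissonization.* Let $W=\frac1m\sum_{i\le N}\varepsilon_iw_iw_i^T$, with independent random signs $\varepsilon_i$ and an independent $N\sim\mathrm{Poisson}(m)$. Adding independent centered terms cannot decrease the expectation of a convex function, and $\Pr(N\ge m)\ge1/2$. With the usual symmetrization inequality, this gives $\|D\|_{L^{2q}}\le4\|W\|_{L^{2q}}$.

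*Step 2: shells.* Put $\rho_h=2^{-h}\rho$ and $\rho_{\min}=\beta^{2/p}d$. Let $H\ge0$ be the last index with $\rho_H\ge\rho_{\min}$. Define the events
$$E_h=\{\rho_h/2<|w|^2\le\rho_h\}\quad(0\le h<H),\qquad E_H=\{|w|^2\le\rho_H\}.$$
Let $\eta_h=\min\{1,(2\rho_{\min}/\rho_h)^{p/2}\}$. Since $\mathbf E|w|^p\le\rho_{\min}^{p/2}$ and $\eta_H=1$, for all $h\le H$ we have
$$\Pr(E_h)\le\eta_h,\qquad\eta_h\ge(\rho_{\min}/\rho_h)^{p/2},\qquad m\eta_h\le4d\,2^{hp/2}.$$

With probability $\Pr(E_h)/\eta_h$, let $x^{(h)}$ be distributed as $\sqrt{d/\rho_h}\,w$ conditioned on $E_h$. Otherwise let it be zero. This vector satisfies the hypotheses of Lemma 5. For $t\ge0$, define
$$W_h(t)=\frac{\rho_h}{md}\sum_{i\le N_h}\varepsilon_i\,x_i^{(h)}x_i^{(h)T},\qquad N_h\sim\mathrm{Poisson}(tm\eta_h),$$
independently over $h$. By Poisson thinning, $W$ has the law of $\sum_hW_h(1)$.

If $t\le2\cdot2^{-hp/2}$, then $N_h$ has mean at most $8d$, so $\|N_h\|_{L^{2q}}\le Cd$. Applying Lemma 5 conditionally on $N_h$ gives
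$$\|W_h(t)\|_{L^{2q}}\le C\rho_h/m\le C\sigma2^{-h}\qquad\text{for }t\le2\cdot2^{-hp/2}.\tag{6}$$

*Step 3: interpolation.* We connect $W$ to sums with fewer but larger terms, to which (6) applies. Let $\omega=1$ if $p<4$, and $\omega=2$ if $p=4$. For $0\le\theta\le1$, put
$$\delta_h=2^{-hp/(2\omega)},\qquad u_h=1-\theta+\theta\delta_h,\qquad V_h(\theta)=\sqrt{u_h/\delta_h}\;W_h\big(\theta(\delta_h/u_h)^\omega\big).$$

The cumulants of a compound Poisson sum are proportional to its intensity. Hence each joint cumulant of order $2j$ of the entries of $V_h(\theta)$ equals
$$\theta\,(u_h/\delta_h)^{j-\omega}$$
times the corresponding cumulant of $W_h(1)$. Odd cumulants vanish by symmetry. For $j\ge\omega$, this factor is a polynomial in $\theta$ of degree at most $j$.

The only remaining case is $\omega=2$, $j=1$, where the factor is $\theta\delta_h/u_h\le1$. When $\omega=2$, let $Z_h(\theta)$ be independent centered Gaussian symmetric matrices whose entries have $1-\theta\delta_h/u_h$ times the covariance of those of $W_h(1)$. Adding them makes the second cumulants constant in $\theta$. When $\omega=1$, let $Z_h(\theta)=0$. Set
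$$V(\theta)=\sum_h\big(V_h(\theta)+Z_h(\theta)\big),\qquad\Psi(\theta)=\mathbf E\,\mathrm{tr}\,V(\theta)^{2q}.$$
By the moment–cumulant formula, $\Psi$ is a polynomial of degree at most $q$. Moreover, $V(1)$ has the law of $W$.

Now let $\theta\le1/2$. Then $1/2\le u_h\le1$ and $\theta(\delta_h/u_h)^\omega\le2\cdot2^{-hp/2}$. Since $p<4\omega$, (6) gives
$$\sum_h\|V_h(\theta)\|_{L^{2q}}\le C\sigma\sum_{h\ge0}2^{-h(1-p/(4\omega))}\le C\sigma.$$
When $p=4$, the Gaussian matrix $Z=\sum_hZ_h(\theta)$ satisfies $\mathbf{Var}(v^TZv)\le\mathbf{Var}(v^TWv)\le\beta/m$ for unit $v$. A $\frac14$-net of the sphere with at most $9^d$ points gives
$$\|Z\|_{L^{2q}}\le C\sqrt{\beta(d+q)/m}\le Cs\le C\sigma.$$
Thus $0\le\Psi\le d(C\sigma)^{2q}$ on $[0,1/2]$.

By the extremal property of Chebyshev polynomials, $\Psi(1)\le6^q\max_{[0,1/2]}|\Psi|$. As $d^{1/(2q)}\le\sqrt e$, we conclude that $\|W\|_{L^{2q}}\le C\sigma$, and hence $\|D\|_{L^{2q}}\le C\sigma$.

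*Step 4: all moments.* Let $S_i=\frac1m\sum_{j\le i}(w_jw_j^T-A)$. Doob's maximal inequality for the submartingale $\|S_i\|^{2q}$ gives
$$\Pr\Big(\max_{i\le m}\|S_i\|>eC\sigma\Big)\le e^{-2q}\le1/d.$$
The summands have norm at most $\rho/m\le2\sigma$. Lemma 4 completes the proof. ∎

## B Proof of Proposition 3

For $0<\tau\le\sigma$, consider the probability density
$$Q(x)=\frac{2\tau^3}{\pi(x^2+\tau^2)^2}\le\frac\tau{x^2+\tau^2}.$$
Its first absolute moment is at most $\tau$. Let $\Theta$ be its distribution function. Then $F(x)=\overline{\mathrm{tr}}\,\Theta(xI-M)$ is the distribution function of $\nu*Q$. Since $W_1$ is the $L_1$ distance between distribution functions,
$$\mathbf E\,W_1(\nu,\nu')\le2\tau+\int_{\mathbb R}\sqrt{2\,\mathbf{Var}F(x)}\,dx.\tag{7}$$

Fix $x$ and put $z=x+\mathrm i\tau$. For $0\le t\le1$, let $M_t=M-(1-t)w_1w_1^T/m$. Define $F_0(x)$ like $F(x)$, with $M_0$ in place of $M$. Note that $M_0$ is independent of $w_1$. Differentiating in $t$ gives
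$$|F(x)-F_0(x)|=\frac1{dm}\int_0^1w_1^TQ(xI-M_t)w_1\,dt\le\frac\tau{dm}\sup_t|(zI-M_t)^{-1}w_1|^2.$$
By the resolvent identity,
$$|(zI-M_t)^{-1}w_1|\le Y\,|(zI-A)^{-1}w_1|,\qquad Y=1+\frac{\|M_0-A\|+2\sigma}\tau.$$
The variable $Y$ is independent of $w_1$. Since $\|M_0-A\|\le D+2\sigma$, Proposition 2 gives $\|Y\|_{L^4}\le C\sigma/\tau$.

Let $\xi_1,\dots,\xi_d$ be the eigenvalues of $A$. Expanding in its eigenbasis, Minkowski's inequality and (4) give
$$\big\|\,|(zI-A)^{-1}w_1|^2\big\|_{L^2}\le\sqrt n\,\sigma\,d^{-(p-2)/4}\sum_{j=1}^d\frac1{|z-\xi_j|^2}.$$
The Efron–Stein inequality gives $\mathbf{Var}F(x)\le m\,\mathbf E(F(x)-F_0(x))^2$. Therefore
$$\sqrt{\mathbf{Var}F(x)}\le C\Big(\frac\sigma\tau\Big)^2\sigma\,d^{-(p-2)/4}\cdot\frac1d\sum_{j=1}^d\frac\tau{(x-\xi_j)^2+\tau^2}.$$
The last average integrates to $\pi$ over $x$. Substituting in (7),
$$\mathbf E\,W_1(\nu,\nu')\le2\tau+C(\sigma/\tau)^2\,\sigma\,d^{-(p-2)/4}.$$
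Taking $\tau=\sigma d^{-(p-2)/12}=\sigma d^{-2\epsilon}$ proves the proposition. ∎
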